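\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pred}{\operatorname{Pred}}
\allowdisplaybreaks

\title{Transformers Learning Random Walks:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random walks on a circle are a basic test case for the training theory of transformers. The main theorem of Shi and Cao (2025) asserts that, for every step probability $0<p<1$, gradient descent teaches a one-layer transformer to attend to the latest state and to store the transition matrix in its value matrix. We show that this statement is false, and we give short proofs of what is true. For $p=1/2$ we prove all four conclusions, after supplying a missing normalization and the sharp dependence of one exponent on the number of nodes. The proof rests on rotation symmetry and discrete convexity, and uses no spectral estimates. For every $p\ne1/2$ the conclusions contradict one another. We prove instead that attention selects the token minimizing an explicit mean passage time, and that the value matrix aligns with the entrywise square root of the corresponding transition matrix. The selected token need not be the latest one: with $20$ nodes and $p=0.8$, the trained model has accuracy $0.512$ rather than $0.8$.
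\end{abstract}

\section{Introduction}

Markov chains are a convenient source of data for the theory of transformers, because the token that ought to be attended to is known in advance. \citet{nichani} and \citet{edelman} studied how two-layer models learn such dependencies in context, and \citet{makkuva} analyzed the loss landscape of a one-layer model on two-state chains. \citet{shicao} considered the gradient descent trajectory itself, for a walk on a circle of $K$ nodes that moves clockwise with probability $p$. Their Theorem~3.1 claims optimal accuracy, convergence to the optimal predictor, recovery of the transition matrix, and selection of the parent token, for all $0<p<1$. Its proof, the only one we know of, passes through nine lemmas on the iterates and three on powers of the transition matrix.

Our aim was a simpler proof of that theorem. \emph{We cannot prove it as stated, because it is false.} We prove it in the case where it holds, and give a corrected version for the other values of $p$. Our contributions are the following.

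\begin{itemize}[leftmargin=*]
\item For $p=1/2$, we prove the four conclusions from four short lemmas (Theorem~\ref{thm:sym}). We keep the constant starting time and the rate $O(T^{-1/2})$, uniformly in $K$. We make two adjustments to the statement and show that both are necessary.
\item For general $p$, we give an explicit criterion for which token is selected, and identify the limit of the value matrix (Theorem~\ref{thm:bias}). For each $K$, the criterion decides whether the parent is selected for all but countably many $p$.
\item We show that the original conclusions are incompatible for every $p\neq1/2$ and $K>4$. For each $p\ne1/2$, parent selection fails on all sufficiently large circles, and we give an example in which optimal accuracy fails too (Proposition~\ref{prop:cases}).
\end{itemize}

\section{Problem Setup}\label{sec:setup}

This section recalls the setting of \citet{shicao} and the claims made there. Their results are numbered as in the arXiv version of November 2025.

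\paragraph{Data.} Identify the nodes with $\ZZ_K$, where $K>4$, and let $0<p<1$ and $q=1-p$. The state $s_1$ is uniform. The increments $s_{i+1}-s_i$ are independent of it and of each other, and equal $+1$ with probability $p$ and $-1$ with probability $q$. Write $\Pi$ for the transition matrix. The input is $X=[x_1,\dots,x_{N-1},0]$ with one-hot tokens $x_i=e_{s_i}$, and the label is $y=s_N$. The optimal predictor is $f^{\rm OPT}(X)=\Pi^\top x_{N-1}$, with accuracy $\max\{p,q\}$.

\paragraph{Model and training.} Let $M=\Omega(N^{3/2})$ and $\mathbf p_i=(\sin\frac{ij\pi}{M+1})_{j=1}^M$. Stack the $i$-th column of $X$ on $\mathbf p_i$ to obtain $\tilde x_i$, and put $\tilde X=[\tilde x_1,\dots,\tilde x_N]$. For $\theta=(V,W)$ with $V\in\RR^{K\times K}$ and $W\in\RR^{(K+M)\times(K+M)}$, define
\[
f_\theta(X)=VX\operatorname{softmax}(\tilde X^\top W\tilde x_N),\qquad
L(\theta)=-\EE\log\big(\epsilon+e_y^\top f_\theta(X)\big).
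\]
Training starts at $\theta^{(0)}=0$ and follows $\theta^{(t+1)}=\theta^{(t)}-\eta\nabla L(\theta^{(t)})$, with $\eta,\epsilon=\Theta(1)$. It runs up to a horizon $T^*$ given by an arbitrary fixed polynomial in $\eta,\epsilon^{-1},K,N,M$. We abbreviate $f_{\theta^{(t)}}$ to $f_t$. The prediction $\Pred(f_t(X))$ is the index of a largest coordinate, with any rule for ties.

We say that position $N-k$ has \emph{lag} $k$, and write $a_{t,k}$ for its attention weight at time $t$, for $0\le k\le N-1$. The parent of $y$ has lag $1$. Constants may depend on the polynomial $T^*$ and on the constants in $\eta,\epsilon=\Theta(1)$ and $M=\Omega(N^{3/2})$. They never depend on $N$, $M$ or the iteration number.

\paragraph{The original claims.} Theorem~3.1 of \citet{shicao} states that if $N\ge C_p\operatorname{poly}(K)$, then for some constant $T_0$ and all $T_0\le T\le T^*$:
\begin{enumerate}[leftmargin=*,label=(C\arabic*)]
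\item $\PP[\Pred(f_T(X))=y]=\max\{p,q\}$;
\item $\big\|f_T(X)/\|f_T(X)\|_2-f^{\rm OPT}(X)\big\|_2=O(T^{-1/2})$;
\item $\big\|V^{(T)}/\|V^{(T)}\|_F-\Pi^\top/\|\Pi\|_F\big\|_F=O(T^{-1/2})$;
\item $a_{T,1}\ge1-e^{-\Omega(N)}$, and so every other weight is at most $e^{-\Omega(N)}$.
\end{enumerate}
Claim (C2) compares a unit vector with a vector of norm $\sqrt{p^2+q^2}<1$, so its left side cannot tend to zero. We write (C2$'$) for the evidently intended claim, in which $f^{\rm OPT}(X)$ is also normalized.

\section{Main Results}\label{sec:main}

We begin with the symmetric walk. Put $\Lambda=M^2/(KN^2)$.

\begin{theorem}\label{thm:sym}
Let $p=1/2$. There are constants $C$ and $T_0$ such that the following hold for all $K>4$, $N\ge CK^2$ and $T_0\le T\le T^*$. No constant depends on $K$.
\begin{enumerate}[leftmargin=*]
\item The accuracy is optimal: $\PP[\Pred(f_T(X))=y]=1/2$.
\item The output aligns with the optimal predictor: for every input,
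\[
\left\|\frac{f_T(X)}{\|f_T(X)\|_2}-\frac{f^{\rm OPT}(X)}{\|f^{\rm OPT}(X)\|_2}\right\|_2=O(T^{-1/2}).
\]
\item The value matrix aligns with the transition matrix:
\[
\left\|\frac{V^{(T)}}{\|V^{(T)}\|_F}-\frac{\Pi^\top}{\|\Pi\|_F}\right\|_F=O(T^{-1/2}).
\]
\item Attention selects the parent: for every input, $1-a_{T,1}=e^{-\Theta(\Lambda)}$.
\end{enumerate}
\end{theorem}

The first three items are (C1), (C2$'$) and (C3). Since $\Lambda=\Omega(N/K)$, the fourth gives (C4) for each $K$, and gives it uniformly in $K$ when $M=\Omega(K^{1/2}N^{3/2})$. The estimate is two-sided, so this dependence on $K$ cannot be removed.

The order of events in the proof is due to \citet{shicao}: the first update shapes $V$, the second saturates the softmax, and $V$ then grows while attention hardly moves. The simplification comes from the following three steps, carried out in Appendices~\ref{app:grad} and~\ref{app:sym}.

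\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*.}]
\item By rotation symmetry, $V^{(t)}$ is circulant and the attention weights do not depend on the input, at all times. Training becomes a recursion for two vectors, and the blocks of $W$ need not be tracked.
\item The entries of $V^{(1)}$ are proportional to expected visit counts of the walk. These are convex away from the displacements $\pm1$, and hence largest there. The parent is therefore a best token on every sample path. This replaces all eigenvalue and mixing estimates.
\item Each logit moves in proportion to its own attention weight, so saturation persists. The entries of $V^{(t)}$ at displacements $\pm1$ are equal and are the only ones that grow appreciably. One scalar inequality then gives the rate.
\end{enumerate}

\section{Biased Walks with \texorpdfstring{$p\ne1/2$}{p not 1/2}}\label{sec:bias}

We now describe training for general $p$. In this section $p$ and $K$ are fixed, and constants may depend on them.

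Let $Z_k=s_N-s_{N-k}\in\ZZ_K$ be the displacement at lag $k$, and let $\mu_k$ be its law. The sequence $(Z_k)$ is itself a walk from $0$ with step probabilities $p,q$, and we extend it to all $k\ge0$. The mean of the first positive time at which it visits $d$ is given by the classical formula
\begin{equation}\label{eq:R}
R(0)=K,\qquad
R(d)=\frac1{p-q}\left(d-K\,\frac{(p/q)^d-1}{(p/q)^K-1}\right)\quad(1\le d\le K-1),
\end{equation}
where the second expression is read as $d(K-d)$ when $p=1/2$. Put $\sigma=0$ for odd $K$, and $\sigma=(-1)^N$ for even $K$. Define the \emph{cost} of lag $k\ge1$ by
\[
r_k=\EE R(Z_k)+\tfrac{\sigma}{2}(-1)^k .
\]
We say that lag $\ell$ \emph{wins} if $r_\ell<\inf_{k\ne\ell}r_k$. Square roots of vectors and matrices are taken entrywise.

\begin{theorem}\label{thm:bias}
Fix $0<p<1$, $K>4$ and the parity of $N$, and let $N$ be sufficiently large. If lag $\ell$ wins, there is a constant $T_0$ such that for all $T_0\le T\le T^*$:
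\begin{enumerate}[leftmargin=*]
\item $\PP[\Pred(f_T(X))=y]=\max_d\mu_\ell(d)$, provided that $\ell=1$ or $\mu_\ell$ has a unique mode;
\item $\big\|f_T(X)/\|f_T(X)\|_2-\sqrt{(\Pi^\top)^\ell x_{N-\ell}}\,\big\|_2=O(T^{-1/2})$ for every input;
\item $\big\|V^{(T)}/\|V^{(T)}\|_F-\sqrt{(\Pi^\top)^\ell/K}\,\big\|_F=O(T^{-1/2})$;
\item $a_{T,\ell}\ge1-e^{-\Omega(N)}$.
\end{enumerate}
Moreover, whenever $r_k<r_1$ for some $k$, we have $a_{T,1}\le e^{-\Omega(N)}$ for all $2\le T\le T^*$.
\end{theorem}

When the parent wins, (C1) and (C4) hold as stated, and the transition probabilities are recovered by \emph{squaring} the normalized output. The next result shows that both alternatives occur, and that the original claims fail.

\begin{proposition}\label{prop:cases}
The following hold for either parity of $N$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For each $K>4$, lag $1$ wins for all $p$ in an open interval around $1/2$. The borderline case $r_1=\inf_{k\ge2}r_k$ occurs for at most countably many $p$.
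\item For each $p\ne1/2$ and all sufficiently large $K$, some $k$ satisfies $r_k<r_1$. Hence (C4) fails.
\item For $K=20$ and $p=0.8$, lag $3$ wins. For large $N$ and $T_0\le T\le T^*$ the accuracy is exactly $0.512$. Hence (C1) fails.
\item For every $p\ne1/2$ and $K>4$, with $T^*=N$, claim (C4) contradicts each of (C2$'$) and (C3).
\end{enumerate}
\end{proposition}

By (ii), for a given $p\ne1/2$ the parent wins for only finitely many $K$. In that case the constants in Theorem~\ref{thm:bias} can therefore be chosen independently of $K$, and $N\ge C_p$ suffices.

Two separate effects are at work, and each corresponds to a step of the original proof.

\paragraph{The square root.} Once attention sits on the parent, an entry $v$ of $V$ whose transition has probability $\rho$ increases by about $\eta\rho/(K(\epsilon+v))$ per step. It thus grows like $\sqrt{2\eta\rho t/K}$. The proof of Lemma~C.7 of \citet{shicao} replaces $e_y$ by its conditional mean inside a fraction whose denominator also depends on $y$, and so obtains growth proportional to $\rho$. The two directions agree only when $p=q$.

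\paragraph{The wrong token.} The first update favors displacements that the walk reaches quickly. With clockwise drift on a large circle, $-1$ is reached slowly on average. For $p=0.8$ the parent has backward displacement with probability $0.2$, while lag $3$ has it with probability only $0.104$. Lemma~E.4 of \citet{shicao} asserts that lag $1$ is always favored. It is refuted by (iii) together with \eqref{eq:Gphi} below. The walk experiments in that paper use $p=1/2$ and $p=1$, where neither effect is visible.

\section{Conclusion}

With its normalization and exponent adjusted, the theorem of \citet{shicao} holds exactly when $p=1/2$, and there it has a short proof. For biased walks, mean passage times determine the selected token, and the value matrix learns square roots of probabilities. We have not determined the selected token when the smallest cost is tied. Nor have we studied training beyond polynomial horizons, where attention might leave a wrong token.

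\appendix

\section{Additional Related Work}

\noindent\textbf{Reduced dynamics.} Position-only attention is built into the models of \citet{jelassi} and \citet{zhang}. Here it is a consequence of symmetry. Using symmetries of the data to confine population training to a small set of parameters is a familiar device; see \citet{wang} and \citet{musat}. Saturating a softmax with one large gradient step appears in \citet{bietti}. \citet{chen} study a one-layer model on Markov data with a different parameterization and the cross-entropy loss.

\noindent\textbf{Passage times.} The relation between visit counts and mean passage times in \eqref{eq:Gphi} is an instance of the classical theory of the fundamental matrix \citep[Section~2.2]{aldous}. We derive the form we need. The only result we quote is the convergence theorem: the law of an irreducible aperiodic finite Markov chain converges to its stationary law \citep[Theorem~4.9]{levin}. Theorem~\ref{thm:sym} does not use it.

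\section{Gradient Calculation}\label{app:grad}

This appendix applies to every $p$, and its constants do not depend on $K$. Put $m=(M+1)/2$ and $\lambda=\eta/(\epsilon K)$. We take $N$ large enough that $M\ge N$. Then $\mathbf p_i^\top\mathbf p_j=m\ind\{i=j\}$ by Lemma~\ref{lem:pos}. The first lemma gives the exact dynamics.

\begin{lemma}\label{lem:red}
For every input, $V^{(t)}_{ij}=v_t(i-j)$ and $a_t=\operatorname{softmax}(z_t)$. Here the deterministic vectors $v_t$ and $z_t$ start from zero and satisfy
\begin{align}
v_{t+1}(d)&=v_t(d)+\frac\eta K\,\EE\,\frac{\sum_{k\ge1}a_{t,k}\ind\{Z_k=d\}}{\epsilon+F_t},\label{eq:v}\\
z_{t+1,k}&=z_{t,k}+\eta\Big(m^2+\frac mK\ind\{k=0\}\Big)g_{t,k},\label{eq:z}
\end{align}
where
\[
F_t=\sum_{k\ge1}a_{t,k}v_t(Z_k),\qquad
g_{t,k}=a_{t,k}\,\EE\,\frac{\ind\{k\ge1\}v_t(Z_k)-F_t}{\epsilon+F_t}.
\]
Moreover,
\begin{equation}\label{eq:crude}
0\le v_t\le v_{t+1},\qquad \|v_t\|_1\le\lambda t,\qquad \sum_{k\ge0}g_{t,k}=0,\qquad |g_{t,k}|\le a_{t,k}\lambda t/\epsilon .
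\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The properties \eqref{eq:crude} follow directly from the recursions, since $0\le F_t\le\|v_t\|_1$. We identify the recursions with gradient descent by induction on $t$.

The label $y$ is uniform and independent of $Z=(Z_k)$, and $x_{N-k}=e_{y-Z_k}$ for $k\ge1$. By the induction hypothesis $e_y^\top f_t(X)=F_t$, which is a function of $Z$ alone. Averaging over $y$ in
\[
-\nabla_VL=\EE\Big[(\epsilon+F_t)^{-1}\sum_{k\ge1}a_{t,k}\,e_ye_{y-Z_k}^\top\Big]
\]
gives \eqref{eq:v}.

The derivative of $\log(\epsilon+F_t)$ in the logit of lag $k$ is a function of $Z$ with mean $g_{t,k}$. Each single token $\tilde x_{N-k}$ is independent of $Z$. Therefore
\[
-\nabla_WL=\sum_{k\ge0}g_{t,k}\,\EE[\tilde x_{N-k}]\,\tilde x_N^\top .
\]
For any input, $\tilde x_{N-j}^\top\EE[\tilde x_{N-k}]=m\ind\{j=k\}+\ind\{j,k\ge1\}/K$ and $\|\tilde x_N\|_2^2=m$. As $\sum_{k\ge1}g_{t,k}=-g_{t,0}$, the logit of lag $j$ increases by
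\[
\eta m^2g_{t,j}-\ind\{j\ge1\}\,\eta mg_{t,0}/K .
\]
Adding $\eta mg_{t,0}/K$ to all logits leaves the softmax unchanged and gives \eqref{eq:z}.
\end{proof}

Let $G=\sum_{k=1}^{N-1}\mu_k$ be the vector of expected visit counts. The lemma gives $v_1=\lambda G/N$ and $z_1=0$. It then gives, for $j,k\ge1$,
\begin{equation}\label{eq:gap}
z_{2,j}-z_{2,k}=\frac{\eta\lambda m^2}{N^2}\,\EE\,\frac{G(Z_j)-G(Z_k)}{\epsilon+F_1},
\qquad z_{2,0}\le z_{2,k}.
\end{equation}
The prefactor is $\Theta(\Lambda)$. Define $(\cP h)(d)=p\,h(d-1)+q\,h(d+1)$. Since $\cP\mu_k=\mu_{k+1}$, telescoping yields
\begin{equation}\label{eq:poisson}
G-\cP G=\mu_1-\mu_N .
\end{equation}

Next we show that a gap created at the second step persists.

\begin{lemma}\label{lem:freeze}
Fix $c>0$ and put $\delta=e^{-c\Lambda}$. Let $N\ge CK^2$, with $C$ large enough in terms of $c$. Then $\delta\le\min\{1/2,(T^*)^{-3}\}$. Suppose that $I$ is a nonempty proper subset of $\{1,\dots,N-1\}$, and that $z_{2,j}-z_{2,k}\ge2c\Lambda$ for all $j\in I$ and all $k\ge1$ outside $I$. Then
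\[
\sum_{k\notin I}a_{t,k}\le\delta\qquad(2\le t\le T^*),
\]
where the sum includes $k=0$. If $\bar z_t$ is the average of $z_{t,j}$ over $j\in I$, then for $k\notin I$ the difference $\bar z_t-z_{t,k}$ stays within $1$ of its value at $t=2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
Since $K\le\sqrt N$ and $N=O(M^{2/3})$, we have $\Lambda=\Omega(M^{1/3})$. So for large $C$, the number $1/\delta$ exceeds any prescribed polynomial in $K,N,M$. This gives the first claim, and also
\[
eN\delta\le1,\qquad 3\eta m^2\lambda(T^*)^2\delta\le\epsilon .
\]
By the hypothesis and \eqref{eq:gap}, $\bar z_2-z_{2,k}\ge2c\Lambda$ for all $k\notin I$, including $k=0$.

Suppose that the weight bound holds at all times $2\le s<t$. By \eqref{eq:crude},
\[
\Big|\sum_{j\in I}g_{s,j}\Big|\le\sum_{k\notin I}|g_{s,k}|\le\lambda T^*\delta/\epsilon .
\]
By \eqref{eq:z}, each step changes $\bar z_s-z_{s,k}$ by at most $3\eta m^2\lambda T^*\delta/\epsilon$. The total change up to time $t$ is thus at most $1$. Hence $a_{t,k}\le\exp(z_{t,k}-\bar z_t)\le e\delta^2$ for $k\notin I$, and these weights sum to at most $eN\delta^2\le\delta$.
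\end{proof}

The last lemma converts estimates on $v_T$ and $a_T$ into statements about the model.

\begin{lemma}\label{lem:read}
Let $w\in\RR^{\ZZ_K}$ be a unit vector, $\kappa>0$, $\ell\ge1$ and $\zeta<1/5$. Suppose that $\|v_T/\kappa-w\|_2\le\zeta$ and $1-a_{T,\ell}\le\zeta$. Then
\[
\left\|\frac{f_T(X)}{\|f_T(X)\|_2}-w(\cdot-s_{N-\ell})\right\|_2\le10\zeta,\qquad
\left\|\frac{V^{(T)}}{\|V^{(T)}\|_F}-\frac{(w(i-j))_{ij}}{\sqrt K}\right\|_F\le2\zeta .
\]
If the maximal entries of $w$ exceed all others by more than $10\zeta$, then $\Pred(f_T(X))-s_{N-\ell}$ is a maximizer of $w$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:read}]
We have $f_T(X)=\sum_{k\ge1}a_{T,k}v_T(\cdot-s_{N-k})$ and $\|v_T/\kappa\|_2\le2$. Thus $f_T(X)/\kappa$ is within $5\zeta$ of $w(\cdot-s_{N-\ell})$, which proves the last claim. Normalizing a vector at most doubles its distance to a given unit vector. This proves both inequalities, because the Frobenius norm of a circulant matrix is $\sqrt K$ times the norm of a column.
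\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

Let $p=1/2$. The sequences $(Z_k)$ and $(-Z_k)$ have the same law, so $G$ is even. By induction in \eqref{eq:v}, so is every $v_t$. We need one fact about the walk.

\begin{lemma}\label{lem:convex}
We have $G(d)\le G(1)$ for all $d$, and $\EE[G(1)-G(Z_k)]\ge1/16$ for all $k\ge2$. Also $\EE[G(1)-G(Z_2)]\le1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $A=\{2,\dots,K-2\}$. From any node, the walk is in $A$ two steps later with probability at least $1/4$. Indeed, it can return to a starting point in $A$, go from $0$ to $2$, or go from $\pm1$ to $\pm3$, and $\pm3\in A$ because $K>4$. Hence $\mu_k(A)\ge1/4$ for all $k\ge2$.

For $d\ne\pm1$, equation \eqref{eq:poisson} reads
\[
\tfrac12\big(G(d-1)+G(d+1)\big)-G(d)=\mu_N(d)\ge0 .
\]
Taking $d=0$ gives $G(1)-G(0)=\mu_N(0)\in[0,1]$. Summing over $d\in A$ gives $G(1)-G(2)=\mu_N(A)\in[1/4,1]$. Finally, $G$ is convex on $A$ with equal values at the two ends, so $G\le G(2)\le G(1)-1/4$ on $A$. The three claims follow.
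\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\emph{Attention.} Take $j=1$ in \eqref{eq:gap}. As $G(Z_1)=G(1)$, the numerator is nonnegative on every path. The denominator lies in $[\epsilon,\epsilon+\lambda]$, and $\lambda=O(1)$. Lemma~\ref{lem:convex} therefore gives $z_{2,1}-z_{2,k}=\Omega(\Lambda)$ uniformly in $k\ge2$, and $z_{2,1}-z_{2,2}=O(\Lambda)$. Lemma~\ref{lem:freeze} with $I=\{1\}$ yields, for $2\le t\le T^*$,
\[
1-a_{t,1}\le\delta=e^{-\Omega(\Lambda)},\qquad a_{t,2}\ge a_{t,1}e^{-O(\Lambda)} .
\]
This is item 4.

\emph{Values.} Let $\beta_t=v_t(1)=v_t(-1)$. Lag $1$ contributes nothing to \eqref{eq:v} when $d\ne\pm1$. So for $t\le T^*$,
\[
\sum_{d\ne\pm1}v_t(d)\le2\lambda+\lambda\delta T^*\le3\lambda .
\]
For $2\le t<T$ we thus have $F_t\le\beta_T+3\lambda$ and $a_{t,1}\ge1/2$. Keeping only lag $1$ in \eqref{eq:v} and summing over these $t$ gives
\[
\beta_T\ge\frac{\eta\,(T-2)}{4K(\epsilon+3\lambda+\beta_T)} .
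\]
In terms of $b=\beta_T/\lambda$, this says $b(\epsilon+3\lambda+\lambda b)\ge\epsilon(T-2)/4$. Since $\lambda=O(1)$, we get $b=\Omega(\sqrt T)$ for $T\ge3$.

Now take $w=\sqrt2\,\mu_1$ and $\kappa=\sqrt2\,\beta_T$. Then $\|v_T/\kappa-w\|_2\le3/b$. For $T\ge T_0$, Lemma~\ref{lem:read} applies with $\ell=1$ and $\zeta=O(T^{-1/2})$, and gives items 2 and 3. It also shows that the prediction is $s_{N-1}+1$ or $s_{N-1}-1$. Given $X$, either is correct with probability $1/2$. This is item 1.
\end{proof}

\section{Proofs of Theorem~\ref{thm:bias} and Proposition~\ref{prop:cases}}

Here $p$, $K$ and the parity of $N$ are fixed, and $o(1)$ refers to $N\to\infty$. Put
\[
\phi(d)=R(d)+\tfrac\sigma2(-1)^d,
\]
where terms containing $\sigma$ are absent for odd $K$. Then $r_k=\EE\phi(Z_k)$. The first lemma evaluates the logits after two steps.

\begin{lemma}\label{lem:cost}
Uniformly in $1\le j,k\le N-1$,
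\[
z_{2,j}-z_{2,k}=\frac{\eta\lambda m^2}{N^2(\epsilon K+\lambda)}\big(r_k-r_j+o(1)\big).
\]
Along even $k$, and along odd $k$, the costs $r_k$ converge to an average of $\phi$. The average is over $\ZZ_K$ if $K$ is odd, and over the corresponding parity class if $K$ is even.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Apply the convergence theorem to the walk if $K$ is odd, and to the two-step walk on each parity class if $K$ is even. This proves the second claim and shows that $K\mu_N(d)=1+\sigma(-1)^d+o(1)$.

By Lemma~\ref{lem:R}, $(\phi-\cP\phi)(d)=1+\sigma(-1)^d-K\mu_1(d)$. Adding $K$ times \eqref{eq:poisson} gives $(\mathrm{Id}-\cP)(KG+\phi)=o(1)$. The fixed linear map $\mathrm{Id}-\cP$ has only constants in its kernel, again by Lemma~\ref{lem:R}. So for some scalar $c_N$,
\begin{equation}\label{eq:Gphi}
KG(d)=c_N-\phi(d)+o(1)\qquad(d\in\ZZ_K).
\end{equation}
Summing over $d$ shows $c_N=N+O(1)$. Hence $F_1=\lambda N^{-2}\sum_{k=1}^{N-1}G(Z_k)=\lambda/K+O(1/N)$ on every path. Substitute this and \eqref{eq:Gphi} into \eqref{eq:gap}. The error is uniform because $\phi$ is bounded.
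\end{proof}

The second lemma is the square-root law.

\begin{lemma}\label{lem:sqrt}
Fix $\ell,t_0\ge1$. Suppose that $1-a_{t,\ell}\le\delta\le(T^*)^{-3}$ for $t_0\le t\le T^*$. Then for all $d$ and all $t_0<T\le T^*$,
\[
v_T(d)=\sqrt{2\eta T\mu_\ell(d)/K}+O(1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
Let $u_t=\epsilon+v_t(d)$ and $\alpha=\eta\mu_\ell(d)/K$. In \eqref{eq:v}, the numerator is within $\delta$ of $\ind\{Z_\ell=d\}$, and $F_t$ is within $\delta\lambda t$ of $v_t(Z_\ell)$. Hence $u_{t+1}=u_t+\alpha/u_t+O(\delta t)$. Since $\epsilon\le u_t=O(t)$, squaring gives $u_{t+1}^2=u_t^2+2\alpha+\alpha^2/u_t^2+O(\delta t^2)$. Summing,
\[
u_T^2=2\alpha T+\sum_{t=t_0}^{T-1}\frac{\alpha^2}{u_t^2}+O(1).
\]
If $\alpha=0$ we are done. Otherwise this identity shows $u_t^2\ge\max\{\epsilon^2,2\alpha t-O(1)\}=\Omega(t)$. The sum is then $O(\log T)$, and taking square roots finishes the proof.
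\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
The prefactor in Lemma~\ref{lem:cost} is $\Theta(\Lambda)$, and $\Lambda=\Omega(N)$. If $\ell$ wins, Lemma~\ref{lem:freeze} therefore applies with $I=\{\ell\}$ and gives item 4. By Lemma~\ref{lem:sqrt} with $t_0=2$, we may apply Lemma~\ref{lem:read} with
\[
w=\sqrt{\mu_\ell},\qquad \kappa=\sqrt{2\eta T/K},\qquad \zeta=O(T^{-1/2}).
\]
This gives items 2 and 3, and shows that $\Pred(f_T(X))-s_{N-\ell}$ is a mode of $\mu_\ell$ for $T\ge T_0$. If the mode is unique, the prediction is correct exactly when $Z_\ell$ equals it. If $\ell=1$, then $Z_1$ is independent of $X$, so any choice of mode has accuracy $\max\mu_1$. This proves item 1.

For the last assertion, Lemma~\ref{lem:cost} shows that $\{r_k:k\ge1\}$ has countable closure. Choose $\tau\in(\inf_kr_k,\,r_1)$ outside this closure, and let $I=\{1\le k\le N-1:r_k<\tau\}$. For large $N$ this set is nonempty and omits $1$. Its costs lie below all other costs by a fixed margin. Apply Lemmas~\ref{lem:cost} and~\ref{lem:freeze}.
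\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cases}]
(i) By the Markov property, $r_k\ge\min_x\EE\phi(x+Z_2)$ for all $k\ge2$. At $p=1/2$ we have
\[
r_1=\phi(\pm1)=K-1-\sigma/2,\qquad \phi(0)=K+\sigma/2\ge r_1,
\]
and $\phi\ge2(K-2)-1/2>r_1$ on $A=\{2,\dots,K-2\}$. As in Lemma~\ref{lem:convex}, two steps from any node land in $A$ with positive probability. So $\min_x\EE\phi(x+Z_2)>r_1$ at $p=1/2$. By Lemma~\ref{lem:R} both sides are continuous in $p$, so the inequality persists nearby.

In the borderline case, $r_1$ equals some $r_k$ with $k\ge2$, or one of the two limits in Lemma~\ref{lem:cost}. Each of these countably many equations is rational in $p$ and fails at $p=1/2$. Each therefore has finitely many solutions.

(ii) Reflection preserves the costs, so assume $p>q$. From \eqref{eq:R},
\[
R(d)\le\frac d{p-q}\quad(1\le d\le K),\qquad
R(K-1)\ge\frac{K-1-Kq/p}{p-q}=\frac Kp-\frac1{p-q}.
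\]
Let $\gamma_k$ be the probability that $k$ steps of the same walk on $\ZZ$ have sum at most $0$. By the law of large numbers, we can fix an odd $k$ with $\gamma_k/(p-q)<q/p$. For $K>k$, using $R\ge0$,
\[
\EE R(Z_k)\le\frac{k+K\gamma_k}{p-q},\qquad \EE R(Z_1)\ge\frac{qK}p-\frac q{p-q}.
\]
The parity terms of $r_k$ and $r_1$ agree, so $r_k<r_1$ for large $K$.

(iii) Here $R(0)=20$. For $1\le d\le19$, the value $R(d)$ is within $10^{-10}$ of the concave function $\frac53(d-20\cdot4^{d-20})$. Up to errors below $10^{-6}$,
\begin{align*}
\EE R(Z_1)&=0.8\cdot\tfrac53+0.2\cdot\tfrac{70}3=6,\\
\EE R(Z_3)&=0.512\cdot5+0.384\cdot\tfrac53+0.096\cdot\tfrac{70}3+0.008\cdot27.8125=5.6625 .
\end{align*}
For the other lags, represent nodes by $1,\dots,20$ and let $\psi(d)=\min\{d,12\}$. Then $R\ge\frac53\psi-0.001$. This is immediate for $d\le12$ and $d=20$. For $13\le d\le19$ it follows from concavity by checking the endpoints.

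We have $\EE\psi(Z_2)=5.6$. For $k\ge4$, let $j\in\{4,5\}$ have the parity of $k$, and condition on the even node $x=Z_{k-j}$. Let $n\in\{1,\dots,20\}$ represent $x+j$. Then $Z_k=n-2B$ with $B\sim\mathrm{Binomial}(j,0.2)$, which gives the following lower bounds on $\EE[\psi(Z_k)\mid x]$.
\[
\begin{array}{c|c|l}
j&n&\text{lower bound}\\\hline
4&2&0.5904\cdot12>7\\
4&4&0.4096\cdot(4+2)+0.1808\cdot12>4.6\\
4&\ge6&0.4096\cdot(6+4)>4.09\\\hline
5&1&0.4096\cdot12>4.9\\
5&3&0.32768\cdot3+0.4096+0.26272\cdot12>4.5\\
5&5&0.32768\cdot5+0.4096\cdot3+0.2048+0.05792\cdot12>3.76\\
5&\ge7&0.32768\cdot7+0.4096\cdot5>4.3
\end{array}
\]
Thus $\EE R(Z_k)>6.8$ for even $k$, and $\EE R(Z_k)>6.2$ for odd $k\ge5$. The parity term shifts even lags relative to odd ones by at most $1$. So $r_k\ge r_3+0.1$ for all $k\ne3$. The law $\mu_3$ has the unique mode $3$, with mass $0.512$, and Theorem~\ref{thm:bias} gives the accuracy.

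(iv) Suppose that (C4) holds with $T^*=N$. For large $N$, Lemma~\ref{lem:sqrt} applies with $\ell=1$ and $t_0=T_0$. Take $T=N\to\infty$. Then $v_T(1)/v_T(-1)\to\sqrt{p/q}$. By Lemma~\ref{lem:read}, the ratio of the coordinates of $f_T(X)$ at $s_{N-1}+1$ and $s_{N-1}-1$ has the same limit. Claims (C3) and (C2$'$) require these respective ratios to tend to $p/q$, which differs from $\sqrt{p/q}$.
\end{proof}

\section{Auxiliary Lemmas}

We include proofs of two standard facts.

\begin{lemma}\label{lem:pos}
For $1\le i,j\le M$, we have $\mathbf p_i^\top\mathbf p_j=\frac{M+1}2\ind\{i=j\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
The vector $\mathbf p_i$ is an eigenvector of the adjacency matrix of the path on $M$ vertices, with eigenvalue $2\cos\frac{i\pi}{M+1}$. The matrix is symmetric and these eigenvalues are distinct, so the vectors are orthogonal. Also $\|\mathbf p_i\|_2^2=\frac12\sum_{k=0}^M\big(1-\cos\frac{2\pi ik}{M+1}\big)=\frac{M+1}2$.
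\end{proof}

\begin{lemma}\label{lem:R}
The kernel of $\mathrm{Id}-\cP$ consists of the constant functions. The function $R$ in \eqref{eq:R} is nonnegative and satisfies $R-\cP R=1-K\mu_1$. Each $R(d)$ is a rational function of $p$ with no pole in $(0,1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Suppose that $h=\cP h$ away from $0$. An extremum at $d\ne0$ is then shared by both neighbors of $d$. So the maximum and the minimum of $h$ are both attained at $0$, and $h$ is constant. This proves the first claim. It also shows that the linear system
\[
H(0)=0,\qquad (H-\cP H)(d)=1\quad(d\ne0)
\]
is nonsingular for all $0<p<1$. Substitution shows that its solution is $H=R-Ke_0$, and Cramer's rule gives the last claim. The minimum of $H$ cannot occur where $H>\cP H$, so $H\ge0$. The entries of $H-\cP H$ sum to zero, so $H-\cP H=1-Ke_0$. Adding $K(e_0-\cP e_0)=K(e_0-\mu_1)$ gives the identity for $R$.
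\end{proof}

\end{document}
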